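# Budget–Quality Trade-offs for Kendall-Kernel Optimization over Permutation Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kendall kernel is a standard model for expensive black-box objectives on the permutations of $d$ objects. Any objective in its function class can be learned from $\binom d2$ exact evaluations. In this paper, we determine what a smaller budget $T$ can guarantee. We measure quality by the worst-case ratio between the optimal improvement over a random permutation and the expected improvement achieved, and we allow randomization and unlimited computation. For $d\ln^5 d\le T\le\binom d2$ exact evaluations, the best ratio is $\Theta(\ln(d^2/T))$. Hence a constant ratio needs $\Omega(d^2)$ evaluations. For $8\le T\le d\ln^5d$, the best ratio is $d/T$ up to factors polylogarithmic in $d$. The lower bounds hold even for adaptive linear measurements.

Under Gaussian noise of variance $\sigma^2$, the same construction forces Bayesian regret $\Omega(\min\{\sqrt d\,T,\ \sigma d^{3/2}\sqrt T\})$ for large $d$. The second term is the rate proved for the BOPS-T algorithm of Deshwal et al. Our prior has a horizon-dependent multiple of the Kendall kernel as its covariance, but it is not exactly Gaussian.

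## 1 Introduction

Many design problems, such as placing the blocks of a circuit or ordering manufacturing jobs, ask for a good permutation when each candidate is costly to evaluate. Deshwal et al. (2022) proposed the Bayesian optimization (BO) algorithm BOPS-T for this setting. It applies Thompson sampling to a Gaussian process (GP) with the Kendall kernel. They proved that its Bayesian regret is $\mathcal O^*(d^{3/2}\sqrt T)$, where $\mathcal O^*$ hides logarithmic factors.

The expected maximum of this GP has order $\sqrt d$. The guarantee therefore improves on random guessing only when $T$ exceeds $d^2$, which is about the number of parameters in the model. It is natural to ask whether a better algorithm could come close to the optimum much earlier. We answer this question for the whole Kendall function class.

The key challenge is that an ordering has $\ln d$ scales, from the split into two halves down to adjacent pairs. We show that a nearly linear budget collects a constant fraction of the value of the best single scale. A budget $T$ also lets us optimize all but the $O(\ln(d^2/T))$ coarsest scales jointly. Conversely, an ordering that is good on $\Omega(\ln(d^2/T))$ coarse scales at once can be hidden from every adaptive algorithm.

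**Contributions.** Let $\alpha(d,T)$ be the best worst-case ratio attainable with $T$ exact evaluations.

- We prove that $\alpha(d,T)=\Theta(\ln(d^2/T))$ for $d\ln^5d\le T\le\binom d2$ (Theorem 1). For ratios $\alpha$ between a large constant and a small multiple of $\ln d$, the necessary and sufficient budget is thus $d^2e^{-\Theta(\alpha)}$. Our algorithm is efficient in evaluations, but not in running time.
- For smaller budgets $T\ge8$, we determine $\alpha(d,T)$ within a factor $O(\ln^6d)$.
- We perturb the GP prior of BOPS-T by a term that carries a vanishing fraction of the variance. Under this prior, every algorithm with $T\le\binom d2$ evaluations obtains only an $O(1/\ln(d^2/T))$ fraction of the expected optimum (Theorem 2).
- We deduce that the exponents in the rate $d^{3/2}\sqrt T$ cannot be lowered for rescalings of this prior, nor in the worst case over the unit ball of the kernel at long horizons (Corollary 3). We do not settle the optimal regret under the unperturbed Gaussian prior.

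## 2 Problem Formulation

Let $\mathcal S_d$ be the symmetric group, with $\pi(i)$ the position of object $i$, and let $D=\binom d2$. For $d\times d$ matrices put $\langle A,B\rangle=\frac12\operatorname{tr}(A^\top B)$ and $|A|^2=\langle A,A\rangle$. For vectors, $|\cdot|$ is the Euclidean norm. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm, and $V_i$ for row $i$ of a matrix $V$, viewed as a column vector. The letters $c,C$ denote positive absolute constants that may change between occurrences.

Define $(S_\pi)_{ij}=\operatorname{sgn}(\pi(j)-\pi(i))$. The Kendall kernel is $k(\pi,\pi')=\langle S_\pi,S_{\pi'}\rangle/D$. Its reproducing kernel Hilbert space (RKHS) consists of the functions
$$f_W(\pi)=\langle W,S_\pi\rangle=\sum_{\pi(i)<\pi(j)}W_{ij},\qquad W^\top=-W. \tag{2.1}$$
The RKHS norm of $f_W/\sqrt D$ is $|W|$. If $Z$ is skew-symmetric with independent $N(0,1)$ entries above the diagonal, then $f_Z/\sqrt D\sim GP(0,k)$.

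Reversing a permutation negates $f_W$. So minimization and maximization are equivalent, and a uniformly random permutation has expected value zero. Put $\mathrm{OPT}(W)=\max_\pi f_W(\pi)$.

An algorithm adaptively evaluates $f_W$ at most $T$ times and returns a permutation $\hat\pi$. It may be randomized. It has *ratio* $\alpha$ if
$$\mathbb E f_W(\hat\pi)\ge \mathrm{OPT}(W)/\alpha\quad\text{for every }W. \tag{2.2}$$
We define $\alpha(d,T)$ as the infimum of the attainable ratios.

## 3 Related Work

**BO over permutations.** The Kendall kernel was studied by Jiao and Vert (2015). Regret upper bounds on permutation spaces appear in Deshwal et al. (2022) and, for the position kernel, in Oh et al. (2022). The lower bounds of Scarlett, Bogunovic and Cevher (2017) concern Euclidean domains of fixed dimension. Ma and Scarlett (2026) prove a minimax lower bound of order $\sqrt{T\gamma_T}$, up to logarithms, for general kernels with information gain $\gamma_T$. Here $\gamma_T=\mathcal O^*(d^2)$, so that bound is $\mathcal O^*(d\sqrt T)$. Corollary 3 gains a factor $\sqrt d$ at long horizons.

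**Advantage over a random ordering.** When $W$ is known, (2.2) is the problem of approximating the advantage over random for Maximum Acyclic Subgraph. Charikar, Makarychev and Makarychev (2007) obtained ratio $O(\ln d)$ in polynomial time. They compared $\mathrm{OPT}$ with the cut norm, which can be approximated by the method of Alon and Naor (2006). They also showed that this comparison must lose a logarithm, and our planted signal follows their trigonometric viewpoint. Guruswami et al. (2011) proved hardness under the Unique Games Conjecture. These results concern running time and give no lower bound on evaluations.

Our dyadic decomposition goes back to work on random tournaments (de la Vega 1983). Our reweighting step is related to multiplicative-weights methods for semidefinite programs (Arora and Kale 2007; Brandão, Kueng and Stilck França 2022).

**Query complexity of matrix problems.** For Max-Cut with nonnegative weights, nearly linearly many evaluations give any fixed fraction of the optimum below one (Plevrakis, Ragavan and Weinberg 2022). Signals planted in Gaussian matrices underlie the lower bounds of Simchowitz, El Alaoui and Recht (2018) on matrix–vector products, and those of Kacham and Woodruff (2023) on rounds of linear measurements. These bounds cover logarithmically many rounds, whereas we must handle up to order $d^2$ rounds. Rashtchian et al. (2021) treat planted cliques under adaptive linear queries of bounded precision.

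To handle unrestricted adaptivity, we borrow the AboveThreshold mechanism of differential privacy (Dwork and Roth 2014). Using privacy to control adaptively chosen statistics is an idea of Dwork et al. (2015).

## 4 An Algorithm for Kendall Objectives

In this section, we first relate evaluations to bilinear forms and then describe the algorithm.

### 4.1 Bilinear Forms and Scales

**Bilinear forms.** Let $x,y\in\{0,1\}^d$. Let $I_1,I_2,I_3$ be the sets of objects with $(x_i,y_i)=(1,0),(1,1),(0,1)$ respectively. Let $\pi$ list $I_1,I_2,I_3$ and then the remaining objects. Let $\pi'$ list $I_3,I_2,I_1$ and then the remaining objects, with the same order inside each set. Skew-symmetry gives
$$x^\top Wy=\tfrac12\big(f_W(\pi)-f_W(\pi')\big). \tag{4.1}$$
Thus a *binary product* $Wy$, with $y\in\{0,1\}^d$, costs $2d$ evaluations. A form $x^\top Wy$ with $x,y\in\{-1,0,1\}^d$ costs 8.

For $x,y\in[-1,1]^d$ we can also draw, without evaluations, a random permutation $\pi_{x,y}$ with
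$$\mathbb E f_W(\pi_{x,y})=\tfrac14x^\top Wy. \tag{4.2}$$
To do so, split $x$ and $y$ into positive and negative parts and choose one of the four resulting terms uniformly. Round its two vectors independently and without bias to $\{0,1\}^d$. Choose one of the two permutations in (4.1) uniformly, and absorb minus signs by reversal.

We call $\|W\|_\square=\max_{x,y\in[-1,1]^d}x^\top Wy$ the cut norm.

**Scales.** Give object $i$ the binary expansion of $(\pi(i)-1)/d$. Let $S_\pi^{(j)}$ keep the entries of $S_\pi$ whose two objects first differ in digit $j$. Then $S_\pi=\sum_{j=1}^{\lceil\log_2d\rceil}S^{(j)}_\pi$, and
$$\#\{S^{(j)}_\pi:\pi\in\mathcal S_d\}\le2^{jd},\qquad |S_\pi^{(j)}|\le d\,2^{-j/2},\qquad |\langle W,S^{(j)}_\pi\rangle|\le\|W\|_\square. \tag{4.3}$$
The first bound holds because $j$ digits per object determine the matrix. The second holds because each row has at most $d2^{1-j}$ nonzero entries. For the third, write $\langle W,S_\pi^{(j)}\rangle=\sum_b 1_{I_b}^\top W1_{I'_b}$ with all sets disjoint. This is the mean of $(\sum_b\epsilon_b1_{I_b})^\top W(\sum_b\epsilon_b1_{I'_b})$ over independent random signs $\epsilon_b$.

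Summing over scales, and using the usual bound on a maximum of Gaussians, we recover two known estimates:
$$\mathrm{OPT}(W)\le\lceil\log_2d\rceil\,\|W\|_\square,\qquad \mathbb E\,\mathrm{OPT}(Z)\le\sum_{j\ge1}d2^{-j/2}\sqrt{2jd\ln2}\le Cd^{3/2}. \tag{4.4}$$

### 4.2 Reweighting and Sketching

**Reweighting.** The first routine acts on a skew-symmetric $n\times n$ matrix $A$, with $n\ge2$, through binary products. For a positive probability vector $\nu$, put
$$M_\nu=\operatorname{diag}(\nu)^{-1/2}A\operatorname{diag}(\nu)^{-1/2}.$$
Both $\|A\|_\square$ and $\|A\|$ are at most $\|M_\nu\|$. The routine seeks weights for which the first inequality is nearly tight.

Set $\tau=10^{-5}$ and $q=\lceil C\ln n\rceil$, with $C$ large. Let $p$ be the least multiple of 4 that is at least $\ln n$.

> **Algorithm 1: Reweight**
>
> 1. Start with uniform $\nu$.
> 2. Repeat at most $\lfloor p(1+\ln n)/\tau^2\rfloor+1$ times:
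>    - Draw a standard Gaussian $n\times q$ matrix $G$. Compute $M_\nu^{p/2}G$ approximately, rounding each vector to $O(\ln n)$ bits relative to its largest entry before multiplying it by $A$. Normalize the result to a matrix $V$ with $\|V\|_F=1$.
>    - Let $X=\{i:|V_i|^2>\nu_i/\tau\}$. If $\sum_{i\in X}|V_i|^2\le5\tau$, go to step 3.
>    - Multiply $\nu_i$ by $e^{\tau/p}$ for $i\in X$, and renormalize $\nu$.
>
>    If the loop runs out, or a computed matrix is zero, return $\nu$ and $x=y=0$.
> 3. Draw $v=Vh$ with $h\sim N(0,I_q)$. Draw signs $y_i$ whose means are $\tau v_i/\sqrt{\nu_i}$ clipped to $[-1,1]$. Compute $Ay$ and set $x=\operatorname{sgn}(Ay)$. Repeat this step a large constant number of times. Return $\nu$ and the pair with the largest $x^\top Ay$.

**Sketching.** The main algorithm reads the objects of large weight exactly and estimates the remaining entries by random products. It uses this estimate only on fine scales. Put
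$$m=\lfloor T/(16d)\rfloor,\qquad \kappa=d/m,\qquad j_0=\lceil8\log_2\kappa\rceil.$$

> **Algorithm 2: Reweight and Sketch**
>
> 1. Run Algorithm 1 on $W$ to obtain $\nu,x,y$.
> 2. Read the $m$ columns of $W$ with the largest $\nu_i$. Let $W_0$ be $W$ with those rows and columns set to zero, so that $W-W_0$ is known.
> 3. Draw independent uniform sign vectors $z_1,\dots,z_m$ and compute $\hat W=W-W_0+\frac1m\sum_tW_0z_tz_t^\top$.
> 4. Let $\pi_1$ maximize $\hat f(\pi)=\sum_{j>j_0}\langle\hat W,S_\pi^{(j)}\rangle$. Evaluate it, and reverse it if its value is negative.
> 5. Return $\pi_1$ or $\pi_{x,y}$, each with probability $1/2$.

## 5 Theoretical Analysis

In this section, we analyze the algorithm and prove a matching lower bound.

**Theorem 1.** *For all integers $d,T$ with $8\le T\le\binom d2$,*
$$c\Big(\frac dT+\ln\frac{d^2}T\Big)\le\alpha(d,T)\le C\Big(\frac{d\ln^6d}T+\ln\frac{d^2}T\Big).$$
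*In particular, $\alpha(d,T)=\Theta(\ln(d^2/T))$ when $d\ln^5d\le T\le\binom d2$. The lower bound also holds if each query may be any linear functional of $W$.*

The second statement follows from the first. The term $d\ln^6d/T$ is at most $2\ln(d^2/T)$ for $d\ln^5d\le T\le d^{3/2}$, and it is bounded for $T\ge d^{3/2}$.

### 5.1 Upper Bound

We begin with the guarantee for the reweighting routine.

**Proposition 1.** *Algorithm 1 uses $O(\ln^5n)$ binary products and always returns $x^\top Ay\ge0$. With probability at least $0.8$, it returns $x^\top Ay\ge c\|M_\nu\|$.*

**Proof.** A rounded vector is a linear combination of $O(\ln n)$ binary vectors. There are $O(\ln^2n)$ rounds with $pq/2$ multiplications each, which gives the count. Nonnegativity is immediate. Assume from now on that $A\ne0$.

*Accuracy of one round.* Write $M=M_\nu$. The matrix $M^p=(M^\top M)^{p/2}$ is positive semidefinite. Put $\ell_i=(M^p)_{ii}/\operatorname{tr}M^p$ and $V'=MV/\|M\|$. We claim that, with probability at least $0.9$, every round satisfies
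$$\sum_i\big||V_i|^2-\ell_i\big|\le\tau,\qquad\sum_i\big(|V_i'|^2-\ell_i\big)_+\le\tau,\qquad\|V'\|_F\ge\tfrac14. \tag{5.1}$$

By chi-square concentration and a union bound, with that probability all squared row norms of $G$, $M^{p/2}G$ and $M^{p/2+1}G$ are within a factor $1\pm\tau/10$ of their means, in all rounds. We have $(M^\top M)^{p/2+1}\preceq\|M\|^2M^p$. The power mean inequality also gives
$$\frac{\operatorname{tr}(M^\top M)^{p/2+1}}{\operatorname{tr}M^p}\ge\Big(\frac{\operatorname{tr}M^p}n\Big)^{2/p}\ge\frac{\|M\|^2}{e^2}.$$
So, without rounding, (5.1) holds with $\tau/4,\tau/4,1/3$ on the right-hand sides.

The cap on the number of rounds keeps $\min_i\nu_i\ge n^{-C}$. Hence $O(\ln n)$ bits suffice to make each rounded multiplication of a vector $v$ return $M\tilde v$ with $|\tilde v-v|\le\delta|v|$, for any prescribed inverse polynomial $\delta$. The total error is at most $((1+\delta)^{p/2}-1)\|M\|^{p/2}\|G\|_F$. On the event above, $\|G\|_F\le2\sqrt{nq}$ and $\|M^{p/2}G\|_F\ge\frac12\sqrt q\,\|M\|^{p/2}$.

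We can therefore ensure that rounding moves $V$, and hence $V'$, by at most $\tau/4$ in Frobenius norm. Their vectors of squared row norms then move by at most $\tau/2$ in $\ell_1$ norm. This proves (5.1).

*Termination.* Consider the potential $\Phi=\frac1p\ln\operatorname{tr}M_\nu^p$. It starts at most at $\ln(en\|A\|)$ and never falls below $\ln\|A\|$.

When an update occurs, $\nu(X)\le\tau$, and $\ell(X)\ge4\tau$ by (5.1). Let $P$ be the coordinate projection onto $X$. Put $M(\eta)=e^{-\eta P/2}Me^{-\eta P/2}$ and $g(\eta)=\operatorname{tr}M(\eta)^p$. Then
$$g'(\eta)=-p\operatorname{tr}(PM(\eta)^p)\le0.$$
The second derivative is a sum of $p^2$ terms of the form $\operatorname{tr}(PM(\eta)^lPM(\eta)^{p-l})$. Hölder's inequality for Schatten norms gives $g''(\eta)\le p^2g(\eta)\le p^2g(0)$ for $\eta\ge0$.

Renormalizing $\nu$ multiplies $M(\eta)$ by $1+(e^\eta-1)\nu(X)$. With $\eta=\tau/p$, the change in $\Phi$ is therefore at most
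$$2\eta\,\nu(X)-\eta\,\ell(X)+p\eta^2/2\le-\tau^2/p.$$
Thus the algorithm reaches step 3 before the loop runs out.

*Rounding.* At step 3, the stopping rule and (5.1) give
$$\sum_i(|V_i|^2-\nu_i/\tau)_+\le5\tau,\qquad\sum_i(|V'_i|^2-\nu_i/\tau)_+\le7\tau.$$
Let $v=Vh$ and $v'=V'h$. Obtain $\bar v,\bar v'$ by clipping coordinate $i$ at $\pm\sqrt{\nu_i}/\tau$. For a centered Gaussian coordinate of variance $s$, the mean squared clipping error is at most
$$\min\{s,\ 3\tau^2s^2/\nu_i\}\le6\tau s+2(s-\nu_i/\tau)_+.$$
So each vector has mean squared clipping error at most $20\tau$, and
$$\mathbb E\,\bar v'^\top M\bar v\ge\|M\|\big(\|V'\|_F^2-2\sqrt{20\tau}\big)\ge\|M\|/32.$$
Multiplication by $\tau\operatorname{diag}(\nu)^{-1/2}$ maps $\bar v$ and $\bar v'$ into $[-1,1]^n$. By convexity, each trial has $\mathbb E\|Ay\|_1\ge\tau^2\|M\|/32$. Since $0\le\|Ay\|_1\le\|M\|$, the best of a constant number of trials reaches $\tau^2\|M\|/64$ with probability at least $0.9$. ∎

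**Proof of the upper bound in Theorem 1.** *Large budgets.* Suppose $T\ge C_1d\ln^5d$, with $C_1$ so large that $m\geq1$ and step 1 of Algorithm 2 costs at most $T/2$. The other steps cost at most $6dm+1\le T/2$.

Put $\Lambda=\|M_\nu\|$. Every unread object has $\nu_i\le1/m$, so $\|W_0\|\le\Lambda/m$.

We use the Hanson–Wright inequality (Rudelson and Vershynin 2013). For a uniform sign vector $z$, a fixed matrix $B$ and $u>0$, it states that
$$|z^\top Bz-\operatorname{tr}B|\le C(\sqrt u\,\|B\|_F+u\|B\|)$$
with probability at least $1-2e^{-u}$.

Fix $Q=S_\pi^{(j)}$. Apply the inequality to the concatenation of the $z_t$, with $B=\frac1mI_m\otimes Q^\top W_0$ and $u=3jd$. Since $u/m\ge1$, we obtain
$$|\langle\hat W-W,Q\rangle|\le C\frac um\|Q\|_F\|W_0\|\le Cj2^{-j/2}\kappa^2\Lambda.$$
By (4.3), this holds for all $j$ and $\pi$ except with probability $\sum_j2\cdot2^{jd}e^{-3jd}<0.1$.

These errors sum to at most $C\Lambda$ over $j>j_0$. Each omitted scale contributes at most $\|W\|_\square\le\Lambda$. Hence $|\hat f-f_W|\le(j_0+C)\Lambda$ everywhere. With Proposition 1, we conclude that with probability at least $0.7$,
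$$\mathrm{OPT}(W)\le f_W(\pi_1)+Cj_0\,x^\top Wy.$$
Both terms on the right are always nonnegative. By (4.2), the ratio is $O(j_0)=O(\ln(d^2/T))$.

*Small budgets.* Suppose $T<C_1d\ln^5d$. Split the objects into $b\le d$ nonempty blocks of size at most $s=\lceil d/b\rceil$. Let $E_1$ be the $d\times b$ incidence matrix with an independent random sign on each row, and let $E_2$ be an independent copy. Put $E=[E_1\ E_2]$ and $A=E^\top WE$.

Take sign vectors $x,y$ attaining $\|W\|_\square$. For $i$ in a block of size $s'$, symmetry and Khintchine's inequality give
$$\mathbb E\big(E_1\operatorname{sgn}(E_1^\top x)\big)_i=\gamma_{s'}x_i,\qquad \gamma_{s'}=\frac{\mathbb E|\epsilon_1+\dots+\epsilon_{s'}|}{s'}\ge\frac1{\sqrt{3s}}.$$
Scaling each block down gives $a\in[-1,1]^b$, depending only on $E_1$, with $\mathbb E[E_1a]=x/\sqrt{3s}$. Doing the same for $E_2$ and $y$ shows that $\mathbb E\|A\|_\square\ge\|W\|_\square/(3s)$.

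Run Algorithm 1 on $A$, map its two vectors into $[-1,1]^d$ by $E/2$, and apply (4.2). By Proposition 1 and (4.4), the ratio is $O(s\ln d)$.

A binary product with $A$ costs at most $32b$ evaluations, so the total cost is at most $C_2b\ln^5d$. Choose $b=\min\{d,\lfloor T/(C_2\ln^5d)\rfloor\}$ if this is positive. Otherwise choose $b=1$, read the single free entry of $A$ with 8 evaluations, and maximize its bilinear form directly. In both cases the ratio is $O(d\ln^6d/T)$. ∎

### 5.2 Lower Bound

**The hard prior.** Let $r\ge2$ be even, and let $\omega=6.28\ldots$ be the period of the sine function. Draw $x_1,\dots,x_d$ independently and uniformly from $[0,1]$, and set
$$u_i=\sqrt2\,\big(\cos\omega lx_i,\ \sin\omega lx_i\big)_{l=1}^{r/2}\in\mathbb R^r.$$
Then $\mathbb Eu_i=0$, $\mathbb Eu_iu_i^\top=I$ and $|u_i|^2=r$. Let $U$ have rows $u_i^\top$. Let $J$ be block diagonal with blocks $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. With $Z$ independent of $x$, define
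$$W=Z+\lambda\Theta,\qquad\Theta=UJU^\top,\qquad\Theta_{ij}=2\sum_{l\le r/2}\sin\omega l(x_j-x_i). \tag{5.2}$$
The entries of $\Theta$ above the diagonal are centered and uncorrelated, with variance $r$. So $f_W/\sqrt D$ is centered with covariance $(1+\lambda^2r)k$.

We have $\mathbb E\sin(\omega l|x_1-x_2|)=2/(\omega l)$. Sorting the objects by $x_i$ therefore gives
$$\mathbb E\,\mathrm{OPT}(W)\ge\frac{4\lambda D}\omega\sum_{l\le r/2}\frac1l\ge c\lambda d^2\ln r. \tag{5.3}$$

We allow the algorithm to choose any skew-symmetric $B_t$ with $|B_t|\le1$. It observes $\langle B_t,W\rangle$ plus independent $N(0,\sigma^2)$ noise, where $\sigma\ge0$. Evaluations of $f_W/\sqrt D$ are a special case.

**Theorem 2.** *There are absolute constants $\theta\in(0,1]$ and $d_0$ with the following property. Let $d\ge d_0$, let $r$ be even with $2\le r\le d^{1/14}$, and let $\lambda=\theta/\sqrt d$. If $T/(1+\sigma^2)\le d^2/r^{14}$, then under the prior (5.2) every adaptive algorithm with $T$ measurements satisfies*
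$$\mathbb Ef_W(\hat\pi)\le Cd^{3/2},\qquad\text{whereas}\qquad\mathbb E\,\mathrm{OPT}(W)\ge cd^{3/2}\ln r.$$

**Proof.** The second inequality is (5.3). For the first, we fix the algorithm's random seed and put $N=T/(1+\sigma^2)$.

The proof combines two facts. Queries correlate with $U$ only to the extent that individual rows $u_i$ have been learned. Rows are learned only to the extent that queries correlate with $U$. For small $\theta$, these two bounds force both quantities to stay small.

*Step 1: orthogonal measurements.* Let $w\in\mathbb R^T$ be the standardized noise. Observation $t$ is the inner product of $(B_t,\sigma e_t)$ with $(Z,w)+(\lambda\Theta,0)$, and $(Z,w)$ is standard Gaussian. Apply Gram–Schmidt to these query vectors. If $\sigma=0$, first replace each redundant query by a linearly independent one.

Let $A_t$ be the matrix part of the $t$-th orthonormal vector. The observations are equivalent to
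$$y_t=\lambda\langle A_t,\Theta\rangle+\xi_t.$$
Here $A_t$ is a function of $y_1,\dots,y_{t-1}$. Given $x$, the $\xi_t$ are independent $N(0,1)$ variables, by rotational invariance.

Let $K$ be the Gram matrix of the $B_t$, so that $\operatorname{tr}K\le T$. For every sequence of observations and every skew-symmetric $B$, Bessel's inequality and concavity give
$$\sum_t\langle A_t,B\rangle^2\le|B|^2,\qquad\sum_t|A_t|^2=\operatorname{tr}\big(K(K+\sigma^2I)^{-1}\big)\le N.$$

Let $a_{t,i}$ be row $i$ of $A_t$, and define
$$R_{t,i}=\sum_{t'\le t}a_{t',i}a_{t',i}^\top,\qquad F_{t,i}=\|R_{t,i}^{1/2}U\|_F.$$
The two bounds above, the first with $B=e_iv^\top-ve_i^\top$, yield
$$0\preceq R_{t,i}\preceq I,\qquad\sum_i\operatorname{tr}R_{t,i}\le2N. \tag{5.4}$$

Given the earlier observations, the mean of $y_t$ depends on $u_i$ only through the term $u_i^\top b_{t,i}$, where $b_{t,i}=\lambda JU^\top a_{t,i}$. This vector does not involve $u_i$, because $A_t$ has zero diagonal. Moreover,
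$$\sum_{t'\le t}|b_{t',i}|^2=\lambda^2F_{t,i}^2. \tag{5.5}$$

*Step 2: correlation requires information.* For any random variable $Y$, define
$$m_i=\mathbb E[u_i\mid x_{-i},Y],\qquad\mathcal M=\sum_i\mathbb E|m_i|^2,$$
where $x_{-i}$ lists all labels except $x_i$.

**Proposition 2.** *If $R$ is a function of $Y$ and $0\preceq R\preceq I$, then*
$$\mathbb E\operatorname{tr}(U^\top RU)\le3r\,\mathbb E\operatorname{tr}R+2\mathcal M.$$

To prove this, let $R^\circ$ be $R$ with its diagonal set to zero. Row $i$ of $R^\circ U$ is determined by $(x_{-i},Y)$. Hence
$$\mathbb E\operatorname{tr}(U^\top RU)=r\,\mathbb E\operatorname{tr}R+\sum_i\mathbb E\,m_i^\top(R^\circ U)_i\le r\,\mathbb E\operatorname{tr}R+\mathcal M+\tfrac14\mathbb E\|R^\circ U\|_F^2.$$
Now use $\|R^\circ U\|_F^2\le2\operatorname{tr}(U^\top RU)+2r\operatorname{tr}R$ and rearrange.

*Step 3: a private monitor.* We need a converse to Proposition 2 whose constant does not grow with $r$. We will obtain one while the quantities (5.5) are small, so we stop recording the run when they become large. An exact stopping rule would itself reveal information about $x$. We therefore use AboveThreshold. This monitor is only a device of the analysis, and the algorithm's run continues after it halts.

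Set
$$s_0=r^{-5},\qquad H=\frac{\sqrt{s_0}}{4\lambda},\qquad\varepsilon=r^{-3},\qquad\beta=\frac{3\sqrt r}\varepsilon.$$
Call object $i$ *light* at time $t$ if $\operatorname{tr}R_{t,i}\le dr^{-7}$. By (5.4), at most $2Nr^7/d$ objects ever cease to be light.

Call $t$ a *checkpoint* if $\lfloor d^2\sum_{t'\le t}|A_{t'}|^2\rfloor$ increases at time $t$. There are at most $d^4$ checkpoints. Over a stretch of times containing no checkpoint, $F_{t,i}^2$ grows by at most $\|U\|_F^2/d^2\le1$.

Draw independent Laplace variables $\zeta_0,\dots,\zeta_{d^5}$ of scale $\beta$. At a checkpoint $t$, before $y_t$ is recorded, the monitor tests the light objects in order. If its $l$-th test overall concerns $(t,i)$, it halts when
$$F_{t,i}+\zeta_l\ge2H+\zeta_0.$$
Let $Y$ consist of the recorded observations $y_1,\dots,y_n$ and the monitor's outcome. The outcome is either the halting pair $(t,i)$ or the statement that no test halted. We use this $Y$ in Step 2.

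The monitor has two properties. The first is privacy. Fix a sequence of observations, which fixes the list of tests. Replacing one row of $U$ by zero changes each $F_{t,i}$ by at most $\sqrt r$. In either direction, an outcome is preserved if we increase $\zeta_0$ by $\sqrt r$ and the noise of the halting test, if any, by $2\sqrt r$. So the probability of each outcome changes by a factor in $[e^{-\varepsilon},e^\varepsilon]$. The same holds for any initial segment of the tests.

The second property is accuracy. Let $\mathcal E$ be the event that all $|\zeta_l|\le H/2$. Since $H/\beta\ge d^{1/14}/12$, we have $\mathbb P(\mathcal E^c)\le1/d$ and $H\ge1$ for large $d$. On $\mathcal E$, a halting test has $F_{t,i}\ge H$, and every other test performed has $F_{t,i}\le3H$. Looking back to the last checkpoint, or to time zero, we see that on $\mathcal E$ every object that is light at time $n$ satisfies
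$$s_i:=\lambda^2F_{n,i}^2\le\lambda^2(4H)^2=s_0. \tag{5.6}$$
We use the notation $s_i$ for all objects.

*Step 4: information requires correlation.*

**Proposition 3.** *There is an absolute constant $C_0$, independent of $\theta$, such that for each $i$,*
$$\mathbb E\big[|m_i|^2\,1\{s_i\le s_0\}\big]\le C_0\big(\mathbb Es_i+r^{-6}\big).$$

To prove this, condition on $x_{-i}$ and write $b_t=b_{t,i}$. Cut the record just before it would include an observation that makes $\sum_t|b_t|^2$ exceed $s_0$. This rule does not involve $u_i$. Let $Y'$ be the resulting record, and let $m'=\mathbb E[u_i\mid x_{-i},Y']$. No cut occurs exactly when $s_i\le s_0$, and then $m'=m_i$. It suffices to bound $\mathbb E|m'|^2$.

Sums over $t$ now range over the observations in $Y'$. Put $\bar s=\sum_t|b_t|^2\le\min\{s_i,s_0\}$. Let $Q$ be the law of $Y'$ when row $i$ of $U$ is replaced by zero, and let $\xi_t$ now denote the residuals in that model. By privacy, the likelihood ratio of the model $u_i=u$ with respect to $Q$ is
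$$L_u=\rho_u\Gamma_u,\qquad e^{-\varepsilon}\le\rho_u\le e^\varepsilon,\qquad\Gamma_u=\exp\Big(\sum_t(u^\top b_t)\xi_t-\tfrac12v_u\Big),$$
where $v_u=\sum_t(u^\top b_t)^2\le r^{-4}$.

Whether an observation is recorded is decided before it is drawn. Hence $\mathbb E_Q\Gamma_u=1$ for every vector $u$. Since $\Gamma_u^2=\Gamma_{2u}e^{v_u}$, we obtain
$$\mathbb E_Q(\Gamma_{2u}-1)^2\le e^{4r^{-4}}-1\le9r^{-4}$$
and then
$$\mathbb E_Q(\Gamma_u-1)^2=\mathbb E_Q\big[\Gamma_{2u}(e^{v_u}-1)\big]\le2\,\mathbb E_Q[\Gamma_{2u}v_u]\le2\,\mathbb E_Qv_u+6r^{-6}. \tag{5.7}$$

Let $\mathbb E_u$ average over the prior of $u_i$ with the record fixed. Then $\mathbb E_uv_u=\bar s$. Jensen's inequality gives
$$\bar L:=\mathbb E_uL_u\ge e^{-\varepsilon-\bar s/2}\ge\tfrac12.$$
The true law of $Y'$ has density $\bar L$ with respect to $Q$, and $m'=\mathbb E_u[u(L_u-1)]/\bar L$. The coordinates of $u$ are orthonormal functions. Bessel's inequality and (5.7) therefore give
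$$\mathbb E|m'|^2\le2\,\mathbb E_u\mathbb E_Q(L_u-1)^2\le C\big(\mathbb E_Q\bar s+r^{-6}+\varepsilon^2\big).$$
Finally, $\varepsilon^2=r^{-6}$ and $\mathbb E_Q\bar s\le2\mathbb E\bar s\le2\mathbb Es_i$. Averaging over $x_{-i}$ proves the proposition.

*Step 5: combining the bounds.* Always $|m_i|^2\le r$. By (5.6), objects with $s_i>s_0$ contribute to $\mathcal M$ at most
$$r\big(2Nr^7/d+d\,\mathbb P(\mathcal E^c)\big)\le3dr^{-6}.$$
Next, $\sum_is_i=\theta^2\operatorname{tr}(U^\top RU)$ for $R=\frac1d\sum_iR_{n,i}$. This matrix satisfies $0\preceq R\preceq I$ and $\operatorname{tr}R\le2N/d$. Propositions 2 and 3 give
$$\mathcal M\le C_0\theta^2\big(6rN/d+2\mathcal M\big)+(C_0+3)dr^{-6}.$$
Fix $\theta\le1$ with $2C_0\theta^2\le1/2$. Then
$$\mathcal M\le Cdr^{-6}. \tag{5.8}$$

Apply Proposition 2 again, with $R=R_{t,i}$ if the monitor halts at $(t,i)$ and $R=0$ otherwise. This is a function of $Y$, because $A_t$ is determined by the earlier observations. Only light objects are tested, so
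$$H^2\,\mathbb P(\text{halt and }\mathcal E)\le3dr^{-6}+2\mathcal M\le Cdr^{-6}.$$
Since $H^2=dr^{-5}/(16\theta^2)$, the monitor halts with probability at most $C/r$.

Let $S=S_{\hat\pi}$. Always $|\langle\Theta,S\rangle|\le rD$, so the halting event contributes at most $Cd^2$ to $\mathbb E|\langle\Theta,S\rangle|$.

When the monitor does not halt, $S$ is determined by $Y$. Apply Proposition 2 with $R=d^{-2}S^\top S$ on this event and $R=0$ otherwise. This matrix has trace at most one, so
$$\mathbb E\big[\|SU\|_F^2;\ \text{no halt}\big]\le d^2(3r+2\mathcal M)\le Cd^3r^{-6}.$$
As $|\langle\Theta,S\rangle|\le\frac12\sqrt{rd}\,\|SU\|_F$, this event also contributes at most $Cd^2$. By (4.4),
$$\mathbb Ef_W(\hat\pi)\le\mathbb E\,\mathrm{OPT}(Z)+C\lambda d^2\le Cd^{3/2}.\qquad∎$$

**Proof of the lower bound in Theorem 1.** *The logarithmic term.* Let $r$ be the largest even integer that is at most $(d^2/\max\{T,d\})^{1/14}$. If $r\ge2$ and $d\ge d_0$, average (2.2) over the prior of Theorem 2 with $\sigma=0$. This gives $\alpha(d,T)\ge c\ln r\ge c\ln(d^2/T)$. Otherwise $\ln(d^2/T)$ is bounded, and $\alpha(d,T)\ge1$ suffices.

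*The term $d/T$.* Use (5.2) with $r=2$ and $\lambda^2=1/(32T)$. Take $\sigma=0$, use no monitor, and let $Y=(y_1,\dots,y_T)$. Steps 1 and 2 apply unchanged.

Pinsker's inequality gives $\mathbb E|m_i|^2\le2r\,I(x_i;Y\mid x_{-i})$. This mutual information is at most the average relative entropy to the model with $u_i=0$, which equals $\frac12\mathbb E\sum_t(u_i^\top b_{t,i})^2$. By (5.5), $\mathbb E|m_i|^2\le4\lambda^2\mathbb EF_{T,i}^2$. Proposition 2 with $R=\sum_iR_{T,i}/(2T)$ now gives
$$\mathcal M\le8\lambda^2T(6+2\mathcal M),\qquad\text{so}\qquad\mathcal M\le3.$$

For $S=S_{\hat\pi}$, the same proposition gives $\mathbb E\|SU\|_F^2\le12d^2$. Since $S$ has zero diagonal,
$$2\,\mathbb E\langle\Theta,S\rangle=\sum_i\mathbb E\,m_i^\top J(SU)_i\le\sqrt{3\cdot12d^2}=6d.$$
Also $\mathbb E[Z\mid x,Y]=\sum_t\xi_tA_t$, so $\mathbb E\langle Z,S\rangle\le\sqrt{TD}$. Thus $\mathbb Ef_W(\hat\pi)\le2d\sqrt T$, while (5.3) gives $\mathbb E\,\mathrm{OPT}(W)\ge cd^2/\sqrt T$. Hence $\alpha(d,T)\ge cd/T$. ∎

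The planted term is essential for Theorem 2. Under the unperturbed prior $W=Z$, take $y=\mathbf 1$ and $x=\operatorname{sgn}(Wy)$ in (4.2). This uses $2d$ exact evaluations and has expected value at least $cd^{3/2}$, a constant fraction of the expected optimum.

### 5.3 Consequences for Regret

We now return to the observation model of Deshwal et al., in which round $t$ reveals $f(\pi_t)$ plus independent $N(0,\sigma^2)$ noise. The Bayesian regret is $\mathcal{BR}=\sum_{t\le T}\mathbb E[\max f-f(\pi_t)]$.

**Corollary 3.** *There is an absolute constant $c_0>0$ with the following property. Let $d$ exceed an absolute constant, let $\sigma>0$ and $T\ge1$, and put $a=\min\{1,\sigma d\sqrt{c_0/T}\}$. There is a centered prior with covariance $a^2k$ under which every algorithm has*
$$\mathcal{BR}\ge c\min\{\sqrt d\,T,\ \sigma d^{3/2}\sqrt T\}.$$
*A sample from this prior is a scaled Kendall GP plus an independent term carrying an $O(1/d)$ fraction of the variance. If $T\ge\sigma^2d^4$, the minimax expected regret over the unit ball of the RKHS is at least $c\sigma d^{3/2}\sqrt T$.*

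**Proof.** Fix a constant $r$ so large that the two bounds in Theorem 2 differ by at least $d^{3/2}$, and put $c_0=r^{-14}$. Let $f=a'f_W/\sqrt D$ with $a'=a/\sqrt{1+\theta^2r/d}$. Its covariance is $a^2k$.

After rescaling, the noise level is $\sigma/a'$, and $T/(1+\sigma^2/a'^2)\le c_0d^2$. Apply Theorem 2 with each $\pi_t$ in turn as the output. Every round has expected regret at least $a'd^{3/2}/\sqrt D\ge a\sqrt d$. This proves the first claim.

If $T\ge\sigma^2d^4$, then $a\le1/d$, so $f$ lies in the unit ball whenever $|W|\le d$. Since $\lambda|\Theta|\le r\sqrt d$ and $\mathbb E|Z|\le d/\sqrt2$, Gaussian concentration shows that this fails with probability at most $e^{-cd^2}$. The regret in one round is at most $2a|W|$. By Cauchy–Schwarz, the failure event contributes $o(a\sqrt d)$ to its expectation. Conditioning the prior on $|W|\le d$ proves the last claim. ∎

## 6 Conclusions

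We determined, up to constants, the best worst-case approximation ratio for Kendall objectives at every budget of exact evaluations from $d\ln^5d$ to $\binom d2$. A constant ratio costs a constant fraction of the budget needed to learn the objective, whatever surrogate model and acquisition function are used. The hard instances differ from the prior of BOPS-T by a term of vanishing relative variance, and after rescaling they force the regret rate $d^{3/2}\sqrt T$. Two questions remain open: the exact logarithmic factors below $d\ln^5d$ evaluations, and the optimal Bayesian regret under the unperturbed prior $GP(0,k)$.
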